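# Minimax bounds for synthetic oversampling from a seed and its nearest neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

SMOTE, kernel density oversampling (KDEO) and many of their variants build each synthetic example from a random minority point and $q$ of its $k$ nearest neighbors. We ask how accurate any such procedure can be. For $n_1$ minority points with a $\beta$-smooth density in dimension $d\ge3$, the best worst-case total variation error is of order
$$\max\Big\{n_1^{-\beta/(2\beta+d)},\ \min\big\{n_1^{-2/(d+4)},\ (kq^{d/2})^{-1/2}\big\}\Big\}.$$
This holds up to constants for bounded $q$, and up to logarithmic factors in general. Thus no procedure with fixed $k$ improves on the rate of KDEO. When $k$ is large enough, a single neighbor, used only to choose the sign of the KDEO noise, gives the minimax rate at every order of smoothness. Upper and lower bounds on the balanced excess risk follow.

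## 1 Introduction

When one class is rare, a common remedy is to add artificial examples of that class before training. SMOTE (Chawla et al., 2002) picks a minority point, the *seed*, and moves it toward one of its $k$ nearest minority neighbors. KDEO adds noise of size $h$ to the seed. Gaussian SMOTE (Sakho et al., 2026) samples from a Gaussian law fitted to the seed and all its $k$ neighbors.

Ahmad et al. (2025) analyze SMOTE and KDEO side by side, with $(k/n_1)^{1/d}$ playing the role of $h$. For a kernel classifier trained on KDEO data, they obtain the excess risk $n_0^{-2/(d+4)}+n_1^{-2/(d+4)}$, where $n_0$ and $n_1$ are the class sizes. The analogy leaves one difference aside: SMOTE looks at a second data point, and KDEO does not. *What is that second point worth? More generally, what is the best possible use of $q$ neighbors drawn among the $k$ nearest?* We answer with three contributions.

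- **Two parents suffice.** We construct an oversampler that uses the seed and one neighbor and attains the minimax rate $n_1^{-\beta/(2\beta+d)}$, for any given integer smoothness $\beta\ge2$. With $q$ neighbors, it can smooth at scale $\sqrt q\,(k/n_1)^{1/d}$, up to a logarithm. This may be much larger than the neighborhood it sees.

- **A matching lower bound.** For $d\geq 3$, no rule with the same information does better. In every dimension, a rule with fixed $k$ cannot improve on $n_1^{-2/(d+4)}$, whatever $\beta$ is.

- **Excess risk bounds.** With the new oversampler, the minority term for the kernel classifier becomes $n_1^{-\beta/(2\beta+d)}$. The lower bound carries over to the Bayes rule of the synthetic problem.

**Related Work.** Sakho et al. (2026) show that default SMOTE asymptotically copies its input. Xia and Klusowski (2026) bound the cost of training on synthetic data by the total variation error of the generator, which is the quantity we optimize. Lyu et al. (2025) correct the bias of synthetic data in the loss function. We know of no earlier lower bound covering all generators of the SMOTE type.

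The saturation of nonnegative kernels at order two is classical (Devroye and Györfi, 1985). Variable bandwidths can remove the leading pointwise bias (Abramson, 1982), although tails obstruct this (Terrell and Scott, 1992). The work closest to our upper bound is data sharpening, which moves the observations before smoothing them. It reaches order four (Choi and Hall, 1999; Epstein et al., 2025) and arbitrary order (Hall and Minnotte, 2002). These methods use the score or pilot estimates built from whole smoothing windows. We use one random neighbor, which does not estimate the score consistently.

Our construction borrows the mean shift of Fukunaga and Hostetler (1975) and extrapolation across bandwidths (Schucany and Sommers, 1977). It also borrows the sign flip behind skew-symmetric laws (Azzalini, 1985) and the Barker proposal (Livingstone and Zanella, 2022). The lower bound uses Hunt–Stein averaging, complex products as in McLeish (1974), and integration by parts against a prior as in the van Trees inequality.

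**Outline.** Section 2 defines local oversamplers and Section 3 states the results. All proofs are in the Appendix. We report no experiments.

## 2 Problem setting

### 2.1 Background

We condition on the labels. For $y\in\{0,1\}$, the points $\{X_{yi}\}_{1\le i\le n_y}$ are i.i.d. with law $\mathbb P_y$ and density $f_y$ on $\mathbb R^d$, and the two samples are independent. For a loss $\ell$, the balanced risk, or AM-risk, is
$$R_{1/2}(g)=\tfrac12\mathbb E_1[\ell(g(X))]+\tfrac12\mathbb E_0[\ell(-g(X))].$$
For $\{0,1\}$-valued rules, $R_{1/2}$ is the average of the two error probabilities, and it is minimized by $g_{\rm B}=1_{\{f_1>f_0\}}$.

We write $B(x,r)$ for the open Euclidean ball, $K$ for the uniform density on $B(0,1)$, and $K_h=h^{-d}K(\cdot/h)$. The total variation norm is $\|\cdot\|$, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|$.

### 2.2 Local oversampling techniques

**Definition 1.** Let $1\le q\le k<n_1$. A *$(k,q)$-local oversampler* generates each point as follows.

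1. Draw a seed $\tilde X$ uniformly from the minority sample. Independently, draw a *cap* $r\in(0,\infty]$ from a prescribed law.
2. Let $\rho$ be the smaller of $r$ and the distance from $\tilde X$ to its $(k+1)$-th nearest neighbor among the other minority points (infinite if there is none). The ball $B(\tilde X,\rho)$ contains $N\le k$ of these points. Draw $\min(q,N)$ of them, $\overline X_1,\overline X_2,\dots$, uniformly without replacement.
3. Return $X^*=\tilde X+D$, where $D$ is drawn from a prescribed Markov kernel given the seed and the *view* $\big(r,\rho,N,(\overline X_j-\tilde X)_j\big)$.

The law of $r$ and the kernel are arbitrary and may depend on $n_1$. We write $P^*$ for the law of $X^*$ given the data, and $f^*$ for the density of its absolutely continuous part.

SMOTE has $r=\infty$ and $q=1$. Gaussian SMOTE, like any rule based on the seed and all its $k$ neighbors, has $r=\infty$ and $q=k$. KDEO with a deterministic bandwidth ignores the view. Noise scaled by a nearest neighbor distance is also covered.

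## 3 Main results

We measure derivatives relative to the density itself, in the spirit of Shen et al. (2013).

**Assumption 1.** Fix an integer $\beta\ge2$ and $M>0$. The densities $f_0,f_1$ belong to the class $\mathcal P=\mathcal P(\beta,M)$ of densities $f$ with the following property. There is a measurable $\Lambda:\{f>0\}\to[1,\infty)$ such that, whenever $f(x)>0$, $f$ is $C^\beta$ on $B(x,1/\Lambda(x))$ and its $j$-th derivative has operator norm at most $f(x)\Lambda(x)^j$ on this ball, for $1\le j\le\beta$. Moreover,
$$\sup f\le M,\qquad\int\sqrt f\le M,\qquad\int f\Lambda^\beta\le M.$$

For every $\beta$ and a suitable $M$, this covers any finite Gaussian mixture and any Student law with more than $d$ degrees of freedom. Where the density is small, it asks more than the Sobolev condition of Ahmad et al. (2025).

Throughout, $c,C>0$ depend only on $(d,\beta,M)$, and $n_1$ exceeds a constant of the same kind. Define
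$$\varepsilon(k,q)=\max\Big\{n_1^{-\beta/(2\beta+d)},\ \min\big\{n_1^{-2/(d+4)},\ (kq^{d/2})^{-1/2}\big\}\Big\}.$$

### 3.1 Upper bound for oversampling with a neighbor-driven sign

For $1\le b\le\beta$, let $t_b=b/\beta$ and $a_b=(-1)^{b-1}\binom\beta b$. Then
$$\sum_b a_bP(t_b)=P(0)\quad\text{for every polynomial $P$ of degree less than }\beta.\tag{1}$$
For $|w|\le1$, set
$$v(w)=\frac wd\sum_ba_b\big(\max(t_b,|w|)^{-d}-1\big),\qquad\Psi=\max|v|.$$
Given a vector $S$ computed from the view, with $|S|\le1/\Psi$, draw $W\sim K$ and return
$$X^*=\begin{cases}\tilde X+hW&\text{with probability }\frac12\big(1+\langle v(W),S\rangle\big),\\ \tilde X-hW&\text{otherwise.}\end{cases}\tag{2}$$
The choice $S=0$ is KDEO. The law of (2) is affine in $S$, so its bias depends only on the conditional mean of $S$ given the seed. If that mean is $h\nabla\log f_1(\tilde X)$, the bias is exactly that of a signed kernel of order $\beta$ (Lemma 1). We use two choices of $S$.

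**Two-parent rule ($q=1$).** Let $A=1+2^\beta\beta^2(d+2)\Psi$. Draw $b$ uniformly in $\{1,\dots,\beta\}$ and use the cap $r=At_bh$. Set
$$S=\beta(d+2)a_b\,h\,(\overline X_1-\tilde X)/r^2,$$
or $S=0$ if $N=0$. The value of $A$ ensures that $|S|\le1/\Psi$.

**Many-parent rule.** Choose $\varphi_0:\mathbb R^d\to\mathbb R$ and $\varphi_1:\mathbb R^d\to\mathbb R^d$, each a polynomial times $(1-|u|^2)_+^3$, such that
$$\int K\varphi_0P=P(0),\qquad\int K\varphi_1P=\nabla P(0)$$
for all polynomials $P$ of degree less than $\beta$. They exist by the Riesz representation theorem. Put
$$T(u_1,\dots,u_\beta)=\varphi_1(u_1)\sum_{j=1}^{\beta}\prod_{l=2}^j\big(1-\varphi_0(u_l)\big).$$
Use the cap $r=h$, and form $J=\lfloor\min(q,N)/\beta\rfloor$ disjoint blocks of $\beta$ vectors $(\overline X_j-\tilde X)/\rho$. Let $S^0$ be $h/\rho$ times the average of $T$ over the blocks, with $S^0=0$ if $J=0$ or $\rho<n_1^{-2}$. Set $S=S^01_{\{|S^0|\le1/\Psi\}}$.

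**Theorem 1.** *Let $d\ge1$ and $1\le q\le k<n_1$. There is a $(k,q)$-local oversampler of the form (2) such that*
$$\sup_{f_1\in\mathcal P}\mathbb E\,\mathrm{TV}(P^*,\mathbb P_1)\le C\min\big\{q^{d/4},(\log n_1)^{d+2}\big\}\,\varepsilon(k,q).$$

### 3.2 Lower bound for all local oversamplers

**Theorem 2.** *Let $d\ge3$ and let $M$ exceed a constant depending on $(d,\beta)$. Every $(k,q)$-local oversampler satisfies*
$$\sup_{f_1\in\mathcal P}\mathbb E\,\mathrm{TV}(P^*,\mathbb P_1)\ge c\,\varepsilon(k,q).$$
*For $d\in\{1,2\}$, the same holds for each fixed $k$ and all large enough $n_1$.*

The proof has two parts. Moves of size $h$ inflate the second moment by about $h^2$, unless they tend to point toward the center of the distribution. The view says too little about that direction when $h\gg\sqrt q\,(k/n_1)^{1/d}$, so an accurate rule must make short moves. We then show that short local moves cannot erase the sampling noise. This needs proof, because an oracle knowing $f_1$ could erase it with very short moves.

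**Remark 1 (Choice of $k$).** For $d\ge3$, the theorems give the following thresholds. The second row holds up to logarithmic factors.

| Neighbors used | Gain over KDEO starts at $k\asymp$ | Error in between | Minimax rate reached at $k\asymp$ |
|---|---|---|---|
| one ($q=1$) | $n_1^{4/(d+4)}$ | $k^{-1/2}$ | $n_1^{2\beta/(2\beta+d)}$ |
| all ($q=k$) | $n_1^{8/((d+2)(d+4))}$ | $k^{-(d+2)/4}$ | $n_1^{4\beta/((d+2)(2\beta+d))}$ |

In particular, $n_1^{2/(d+2)}$ neighbors suffice at every smoothness. By comparison, the window of a rate-optimal kernel estimator holds about $n_1^{2\beta/(2\beta+d)}$ points, and this exponent tends to one as $\beta$ grows.

### 3.3 Excess risk bounds for classifiers trained on synthetic data

Generate $n_0$ synthetic points $X_{1i}^*$. We consider the two classifiers of Ahmad et al. (2025). The first, $\hat g^*_{\mathcal G}$, minimizes $\sum_i\ell(g(X_{1i}^*))+\sum_i\ell(-g(X_{0i}))$ over a class $\mathcal G$. The second is $\hat g^*=1_{\{\hat f^*_{1s}>\hat f_{0s}\}}$, where $\hat f^*_{1s}$ and $\hat f_{0s}$ are the density estimates with kernel $K_s$ built from the synthetic and majority samples.

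**Corollary 3.** *Under Assumption 1, use the oversampler of Theorem 1, and let $\bar\varepsilon$ be the bound stated there.*

*(i) Suppose that $\mathcal F=\ell(\mathcal G)\cup\ell(-\mathcal G)$ is separable and $[0,1]$-valued, with expected Rademacher complexity on $n_0$ points at most $\mathcal R_{n_0}(\mathcal F)$ under both $\mathbb P_0$ and $\mathbb P_1$. Then*
$$\mathbb E R_{1/2}(\hat g^*_{\mathcal G})-\inf_{\mathcal G}R_{1/2}\le2\mathcal R_{n_0}(\mathcal F)+\bar\varepsilon.$$

*(ii) If $s=n_0^{-1/(d+4)}$, then*
$$\mathbb ER_{1/2}(\hat g^*)-R_{1/2}(g_{\rm B})\le Cn_0^{-2/(d+4)}+\bar\varepsilon.$$

With two parents and $k\ge n_1^{2\beta/(2\beta+d)}$, part (ii) gives $n_0^{-2/(d+4)}+n_1^{-\beta/(2\beta+d)}$. This is faster than the KDEO bound whenever $\beta>2$ and $n_1/n_0\to0$.

Now let $g^\infty=1_{\{f^*>f_0\}}$. Up to a Lebesgue null set, this is the Bayes rule of the balanced synthetic problem.

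**Corollary 4.** *Under the conditions of Theorem 2, every $(k,q)$-local oversampler satisfies*
$$\sup_{f_0,f_1\in\mathcal P}\big\{\mathbb ER_{1/2}(g^\infty)-R_{1/2}(g_{\rm B})\big\}\ge c\,\varepsilon(k,q)/\log n_1.$$
*For the oversampler of Theorem 1, the left-hand side is at most $\bar\varepsilon$.*

**Remark 2 (Scope).** Definition 1 excludes nonuniform seeds, as in ADASYN, and tuning by global statistics of the sample. Corollary 4 does not constrain learners that apply their own smoothing at the scale of the minority sample. We have not determined the exact logarithmic factor for growing $q$, or the rate for growing $k$ when $d\le2$.

# Appendix

Appendix A collects tools. Appendices B and C prove the two theorems, and Appendix D proves the corollaries. In Appendices A–C we write $n=n_1$, $f=f_1$ and $X_i=X_{1i}$.

## A Auxiliary results

We use three standard facts.

**(F1) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable symmetric function of i.i.d. $X_1,\dots,X_n$, and $F'$ does not depend on $X_n$, then $\operatorname{Var}F\le n\,\mathbb E(F-F')^2$.

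**(F2) Mecke equation** (Last and Penrose, 2017, Theorem 4.1). Let $\gamma$ be a probability measure, $\Pi$ a Poisson process with intensity $\lambda\gamma$, and $X\sim\gamma$ independent of $\Pi$. Then $\mathbb E\sum_{x\in\Pi}\Phi(x,\Pi)=\lambda\,\mathbb E\Phi(X,\Pi+\delta_X)$ for integrable $\Phi$.

**(F3) Conditional structure of a neighborhood.** Given the seed and $(r,\rho,N)$, the $N$ points in $B(\tilde X,\rho)$, taken in random order, are i.i.d. from the sampling law conditioned on that ball. For a Poisson sample, the points outside the closed ball form an independent Poisson process with the original intensity there.

For the sampler (2), let $S_i$ be the mean of $S$ given the data and given that the seed is $X_i$. Let $V=Kv$, extended by zero. It is Lipschitz because $v$ vanishes on the unit sphere.

**Lemma 1.** *The sampler (2) has density $f^*(z)=F/(nh^d)$, where*
$$F=\sum_{i=1}^n\Big[K\Big(\frac{z-X_i}h\Big)+\Big\langle V\Big(\frac{z-X_i}h\Big),S_i\Big\rangle\Big].\tag{3}$$
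*If $h\Lambda(z)\le1/2$ and $|\mathbb E[S\mid\tilde X=x]-h\nabla\log f(x)|\le\delta$ on $B(z,h)$, then*
$$|\mathbb Ef^*(z)-f(z)|\le Cf(z)\big[(h\Lambda(z))^\beta+\delta\big].$$

*Proof.* Since $K$ is even and $v$ is odd, the signed noise $\pm W$ has density $K+\langle V,S\rangle$ given $S$. This gives (3).

The field $\frac wd(\max(t,|w|)^{-d}-1)$ has divergence $t^{-d}-1$ for $|w|<t$, and $-1$ for $t<|w|<1$. Hence
$$\tilde K:=K+\operatorname{div}V=\sum_ba_bK_{t_b}.$$
By (1), $\tilde K$ has integral one and vanishing moments of orders $1,\dots,\beta-1$. Integration by parts gives
$$h^{-d}\int\Big[K\Big(\frac{z-x}h\Big)f(x)+\Big\langle V\Big(\frac{z-x}h\Big),h\nabla f(x)\Big\rangle\Big]dx=\tilde K_h*f(z).$$
The left-hand side is within $C\delta f(z)$ of $\mathbb Ef^*(z)$, since $f\le\frac32f(z)$ on $B(z,h)$. By Taylor's formula, the right-hand side is within $Cf(z)(h\Lambda(z))^\beta$ of $f(z)$. ∎

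## B Proof of Theorem 1

Let $h\le1$. We aim for the pointwise bound
$$\mathbb E\big(f(z)-f^*(z)\big)_+\le Cf(z)(h\Lambda(z))^\beta+C\vartheta\sqrt{f(z)/(nh^d)},\tag{4}$$
for some $\vartheta\ge1$. Since $\mathrm{TV}(P^*,\mathbb P_1)=\int(f-f^*)_+$, Assumption 1 turns (4) into an expected error of at most $C[h^\beta+\vartheta(nh^d)^{-1/2}]$.

The left-hand side of (4) is at most $f(z)$. It is therefore enough to treat points $z$ with
$$h\Lambda\le c_1,\qquad nh^df(z)\ge\vartheta^2,\tag{5}$$
where $\Lambda=\Lambda(z)$ and $c_1$ is a small constant. All points considered below lie within a fixed multiple of $h$ from $z$. There $f/f(z)=1+O(c_1)$, and the derivative bounds of Assumption 1 at $z$ apply.

**Lemma 2.** *If $nM\operatorname{vol}B(0,Ah)\le k/2$, the two-parent rule has expected error at most $C[h^\beta+(nh^d)^{-1/2}]$.*

*Proof.* By Chernoff's bound, $B(\tilde X,r)$ contains more than $k$ other points with probability at most $e^{-k/6}\le C(nh^d)^{-1/2}$. At this cost in expected total variation, we may let $\overline X_1$ be uniform among all the other points of $B(\tilde X,r)$. We prove (4) with $\vartheta=1$ for this version. Write $r_b=At_bh$.

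*Bias.* For $x\in B(z,h)$ and $0\le t\le Ah$, let
$$\chi(t)=\frac{\int uK(u)f(x+tu)\,du}{\int K(u)f(x+tu)\,du}.$$
Then $\chi(0)=0$, $\chi'(0)=\nabla\log f(x)/(d+2)$ and $|\chi^{(\beta)}|\le C\Lambda^\beta$. Up to $O(\Lambda^\beta t^{\beta-1})$, the ratio $\chi(t)/t$ is thus a polynomial of degree at most $\beta-2$ with constant term $\chi'(0)$.

Each ball $B(x,r_b)$ contains no other point with probability at most $e^{-cnh^df(z)}$. Using (1),
$$\begin{aligned}\mathbb E[S\mid\tilde X=x]&=(d+2)h\sum_ba_b\frac{\chi(r_b)}{r_b}+O\big(e^{-cnh^df(z)}\big)\\&=h\nabla\log f(x)+O\big((h\Lambda)^\beta+(nh^df(z))^{-1/2}\big).\end{aligned}$$
Lemma 1 now bounds the bias as required.

*Variance.* Deleting $X_n$ leaves $F$ unchanged unless $|X_n-z|\le(A+1)h$. Let $N_{ib}$ count the sample points other than $X_i$ in $B(X_i,r_b)$. The deletion removes one bounded term from (3), and it changes each $S_i$, $i<n$, by at most
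$$C\sum_{b:\,|X_i-X_n|<r_b}\frac1{N_{ib}}.$$
Partition $B(X_n,r_b)$ into at most $C$ sets of diameter less than $r_b$. If one set holds $j$ of the points $X_1,\dots,X_{n-1}$, each of them has $N_{ib}\ge j$. The changes therefore sum to at most $C$. By (F1), $\operatorname{Var}F\le Cnh^df(z)$, and (4) follows. ∎

**Lemma 3.** *Let $L=\log n$. If $q\ge L^4$ and $h\le\sqrt q\,(k/n)^{1/d}/L$, the many-parent rule satisfies (4) with $\vartheta=L^2$.*

*Proof.* Assume (5). We write *w.o.p.* for "with probability at least $1-Ce^{-cL^2}$". Since $|S^0|\le Cn^2$, the exceptional events contribute $O(1/n)$ to the conditional moments computed below.

For $y\in B(z,2h)$, define $\kappa$ and $t\le h$ by
$$\kappa=\min\{k,\ nf(y)\operatorname{vol}B(0,h)\}=nf(y)\operatorname{vol}B(0,t).$$
Either $t=h$, or $\kappa=k$ and $t\ge c(k/n)^{1/d}$. In both cases
$$\kappa\ge cL^4,\qquad h/t\le C\sqrt{\min(q,\kappa)}/L.\tag{6}$$
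By Chernoff's bound, w.o.p. every seed in $B(z,h)$ has $2t/3\le\rho\le3t/2$ and $c\kappa\le N\le C\kappa$. In particular, $\rho\ge n^{-2}$ and $J\ge c\min(q,\kappa)$.

*Bias and truncation.* Condition on a seed $x\in B(z,h)$ and on such $(\rho,N)$. By (F3), the rescaled neighbors are i.i.d. with density $K\pi$, where $\pi(u)$ is proportional to $f(x+\rho u)$. Taylor's formula gives
$$\mathbb E\varphi_0=\pi(0)+O((\rho\Lambda)^\beta)=1+O(\rho\Lambda),\qquad\mathbb E\varphi_1=\nabla\pi(0)+O((\rho\Lambda)^\beta).$$
Consequently,
$$\mathbb ET=\frac{\mathbb E\varphi_1}{\mathbb E\varphi_0}\big(1-(1-\mathbb E\varphi_0)^\beta\big)=\rho\nabla\log f(x)+O((\rho\Lambda)^\beta).$$
So $S^0$ has conditional mean $h\nabla\log f(x)+O((h\Lambda)^\beta)$, of norm at most $1/(2\Psi)$ if $c_1$ is small.

By Hoeffding's inequality and (6), $S\ne S^0$ has probability at most $Ce^{-cJt^2/h^2}\le Ce^{-cL^2}$. Lemma 1 applies with $\delta=C((h\Lambda)^\beta+1/n)$. We may also replace $S$ by $S^0$ in (3), which changes $f^*(z)$ by at most $Cf(z)/n$ in mean absolute value. We do so from now on.

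*Variance.* Use primes for quantities computed without $X_n$. We have $F=F'$ unless $X_n\in B(z,2h)$. By (F1), it suffices to show that, given $X_n=y\in B(z,2h)$, w.o.p.
$$|F-F'|\le CL^2.\tag{7}$$

Let $I=\{i<n:|X_i-y|<2t\}$ and $\eta=L/\sqrt\kappa+t\Lambda$, which is small. Seeds in $B(z,h)$ with index outside $I\cup\{n\}$ are w.o.p. unaffected by the deletion. Fix a finite family of functions $\phi$, each either the indicator of the unit ball or a Lipschitz function supported in it. W.o.p.,
$$\sum_j\phi\Big(\frac{X_j-x}\varrho\Big)=\kappa\Big[\Big(\frac\varrho t\Big)^d\int K\phi+O(\eta)\Big]\tag{8}$$
for all these $\phi$, all $x\in\{y\}\cup\{X_i:i\in I\}$ and all $\varrho\in[t/2,2t]$. Indeed, $f=f(y)(1+O(t\Lambda))$ on the relevant balls. Bernstein's inequality, applied conditionally on $x$, gives (8) on a grid of $n$ radii. Monotonicity or the Lipschitz property extends it to all radii. Omitting $x$ or $y$ from the sum does not affect (8).

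A similar union bound shows that, w.o.p., every shell $\{\varrho<|\cdot-x|<\varrho(1+L^2/\kappa)\}$ contains some $X_j$ with $j<n$. On these events $|I|\le C\kappa$, and for $i\in I$,
$$\rho_i=t(1+O(\eta)),\quad1\le\frac{\rho_i'}{\rho_i}\le1+\frac{L^2}\kappa,\quad N_i=\kappa(1+O(\eta)),\quad|N_i-N_i'|\le1.$$

Now $S_i=(h/\rho_i)U_i$, where $U_i$ is the average of $T$ over all $\beta$-tuples of distinct rescaled neighbors of $X_i$. Let $\bar\varphi_1$ be the average of $\varphi_1$ over these $N_i$ neighbors. Let $\mathbf m$ collect the averages of $\varphi_0^a$ and $\varphi_1\varphi_0^a$ for $1\le a<\beta$. Inclusion–exclusion over coinciding indices gives
$$U_i=\Phi(\bar\varphi_1,\mathbf m,1/N_i),\qquad\Phi(\bar\varphi_1,\mathbf m,0)=\bar\varphi_1\sum_{j=0}^{\beta-1}(1-\bar\varphi_0)^j,$$
where $\Phi$ is a fixed function, smooth when its last argument lies in $[0,1/\beta]$.

By (8), $\bar\varphi_1$, $1-\bar\varphi_0$ and $1/N_i$ are $O(\eta)$, both before and after the deletion. On the segment between the two arguments of $\Phi$, we thus have
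$$\Phi=O(\eta),\qquad\partial_1\Phi=\mathrm{Id}+O(\eta),\qquad\partial_2\Phi=O(\eta),\qquad\partial_3\Phi=O(1).$$
The deletion changes $\mathbf m$ by $O(L^2/\kappa)$ and $1/N_i$ by $O(\kappa^{-2})$.

For $\bar\varphi_1$, apply (8) to $\phi(u)=(u\cdot\nabla)\varphi_1(u)$, which satisfies $\int K\phi=-d\int K\varphi_1=0$. It shows that moving the radius from $\rho_i$ to $\rho_i'$ changes the sum of $\varphi_1$ by $O(\eta L^2)$. Hence
$$\bar\varphi_1-\bar\varphi_1'=\frac1\kappa\Big[\varphi_1\Big(\frac{y-X_i}t\Big)+O(\eta L^2)\Big],\qquad S_i-S_i'=\frac h{t\kappa}\Big[\varphi_1\Big(\frac{y-X_i}t\Big)+O(\eta L^2)\Big].$$

The leading terms nearly cancel in the sum over $i$. By (8), $\sum_{i\in I}\varphi_1((y-X_i)/t)=O(\eta\kappa)$. Also, $V((z-X_i)/h)=V((z-y)/h)+O(t/h)$ for $i\in I$. Therefore
$$|F-F'|\le C(1+L^2\eta h/t).$$
Finally, $\eta h/t\le C$ by (5) and (6), which proves (7). ∎

*End of the proof of Theorem 1.* Let $\bar h=\min\{\sqrt q\,(k/n)^{1/d},\,n^{-1/(2\beta+d)}\}$, so that
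$$\varepsilon(k,q)=\min\{n^{-2/(d+4)},(n\bar h^d)^{-1/2}\}.$$
For $S=0$, the usual bias and variance bounds give (4) with $\vartheta=1$ and exponent $2$ in place of $\beta$. Taking $h=n^{-1/(d+4)}$ gives the error $Cn^{-2/(d+4)}$.

Lemma 2 with $h=c\bar h/\sqrt q$ gives $Cq^{d/4}(n\bar h^d)^{-1/2}$, and $q^{d/4}\le L^d$ when $q<L^4$. When $q\ge L^4$, Lemma 3 with $h=\bar h/L$ gives $CL^{2+d/2}(n\bar h^d)^{-1/2}$. Choose the rule with the smallest bound. ∎

## C Proof of Theorem 2

Let $\gamma$ be the density proportional to $(1-|x|^2)_+^{\beta+2}$. We use the same letter for its law. It satisfies Assumption 1 with $\Lambda(x)=C/(1-|x|)$, and $\int\gamma^{1/3}\Lambda^2<\infty$.

Let $\mathcal P_0$ consist of the compactly supported members of $\mathcal P(\beta,M_0)$, with $M_0=M_0(d,\beta)$ large, and assume $M\ge2M_0$. Fix an oversampler, and let $\mathcal E$ be its worst expected error over $\mathcal P_0$.

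The bound $\mathcal E\ge cn^{-\beta/(2\beta+d)}$ is classical and holds for any estimator. To obtain it, let $b=n^{-1/(2\beta+d)}$. Add to $\gamma$ on the order of $b^{-d}$ disjoint smooth bumps in $B(0,1/2)$, each with zero integral, width $b$ and height $\pm cb^\beta$. These densities lie in $\mathcal P_0$. Changing one sign moves the density by order $b^{\beta+d}$ in $L^1$ and by $O(1/n)$ in squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the bound.

Put $d'=\max(d,3)$ and
$$h=\max\big\{n^{-1/(d+4)},\ \sqrt q\,(k/n)^{1/d'}\big\}.$$
It remains to prove that $\mathcal E\ge c(nh^d)^{-1/2}$ when $h\le n^{-1/(2\beta+d)}$. We assume the latter, so that $k\le n/10$.

For a finite configuration, let $\mu$ be the sum over its points of the law of the output when that point is the seed. Under $\mathbb P_\lambda$, the configuration is a Poisson process $\Pi$ with intensity $\lambda\gamma$. Under $\bar{\mathbb P}$, we first draw $\lambda$ uniformly in $[n/4,n/2]$.

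**Lemma 4.** *There is a $(k,q)$-local rule, whose displacement depends only on the view, such that*
$$\mathcal E':=\bar{\mathbb E}\|\mu/\lambda-\gamma\|\le C(\mathcal E+n^{-1/2}).$$

*Proof.* Apply the given oversampler to $w\gamma(\cdot-\xi)+(1-w)\gamma(\cdot+10e_1)\in\mathcal P_0$. Here $e_1$ is the first basis vector, and $w$ and $\xi$ are independent and uniform on $[0,1]$ and $[0,n]^d$. The number $n'$ of points in the first component is uniform on $\{0,\dots,n\}$.

Suppose that $k+2\le n'\le n-k-2$. Each view then involves only the component of its seed. Split $nP^*=\mu_1+\mu_2$ according to that component. Considering the deficit of $P^*$ on $B(\xi,1)$ gives
$$n\,\mathrm{TV}(P^*,\mathbb P_1)\ge\tfrac12\|\mu_1-n'\gamma(\cdot-\xi)\|-|n'-nw|-\mu_2(B(\xi,1)).$$
Hold fixed the positions of the points relative to their centers, and average over $\xi$. As $\mu_2$ does not depend on $\xi$, the last term averages to at most $C$.

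Let $Q(\cdot\mid x,\text{view})$ be the displacement kernel. Define the new rule by
$$\bar Q(\cdot\mid\text{view})=n^{-d}\int_{[0,n]^d}Q(\cdot\mid\xi,\text{view})\,d\xi.$$
For $|x|\le1$, the average of $Q(\cdot\mid x+\xi,\text{view})$ is within $C/n$ of $\bar Q$ in norm. Translating back by $\xi$ and using convexity, the new rule satisfies
$$\frac1{n+1}\sum_{j=k+2}^{n-k-2}\mathbb E_{\gamma^{\otimes j}}\|\mu-j\gamma\|\le2n\mathcal E+C\sqrt n.$$

Under $\bar{\mathbb P}$, the number of points takes each value with probability at most $4/n$. Its mean distance to $\lambda$ is at most $\sqrt n$. Values outside the range of summation contribute an exponentially small amount. The lemma follows. ∎

We use this rule from now on. If $\mathcal E'>h^2$, then $\mathcal E'\ge(nh^d)^{-1/2}$ because $h\ge n^{-1/(d+4)}$. The next two lemmas treat the case $\mathcal E'\le h^2$.

Let $X\sim\gamma$ be independent of $(\lambda,\Pi)$. Let $r,\rho,N,D$ refer to the seed $X$ in $\Pi+\delta_X$, and put $u=\gamma(B(X,\rho))$.

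**Lemma 5.** *If $\mathcal E'\le h^2$, then $\bar{\mathbb E}\min(1,|D|)+\sqrt q\,\bar{\mathbb E}\min(1,\rho)\le Ch$.*

*Proof.* Write $\Lambda=\Lambda(X)$. We have $u\ge c\gamma(X)\Lambda^{-d}\min(1,\Lambda\rho)^d$, and hence
$$\min(1,\Lambda\rho)^2\le\min(1,\Lambda\rho)^{2d/d'}\le Cu^{2/d'}\Lambda^2\gamma(X)^{-2/3}.$$
Also, $\bar{\mathbb E}[u\mid X]\le4(k+1)/n$. Jensen's inequality and $\int\gamma^{1/3}\Lambda^2<\infty$ give
$$q\,\bar{\mathbb E}\min(1,\Lambda\rho)^2\le Cq(k/n)^{2/d'}\le Ch^2.\tag{9}$$
Since $\Lambda\ge1$, this proves the claim about $\rho$.

By (F2), $X+D$ has law $\bar{\mathbb E}[\mu/\lambda]$, which is within $\mathcal E'$ of $\gamma$. Thus
$$\bar{\mathbb P}(|D|>2)\le\bar{\mathbb P}(|X+D|>1)\le\mathcal E'.$$
Let $D'=D1_{\{|D|\le2\}}$. Then $D'=D$ when $|X+D|\le1$, and $|X+D'|\le3$ always. It follows that $\bar{\mathbb E}|X+D'|^2\le\bar{\mathbb E}|X|^2+10\mathcal E'$, so
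$$\bar{\mathbb E}|D'|^2\le10h^2-2\bar{\mathbb E}\langle X,D'\rangle.\tag{10}$$

Let $\mathsf H(x)^2=\int(\sqrt{dP_x}-\sqrt{dP_{-x}})^2$, where $P_{x}$ is the law of the view given $X=x$. As $\gamma$ is even, the distances from the seed to $\Pi$ have the same law for $x$ and $-x$. Condition on these distances, on $r$ and on the selected ranks.

The at most $q$ observed directions are then independent. At distance $t\le\rho$, a direction $\theta$ has density proportional to $\gamma(\pm x+t\theta)$. If $\rho\Lambda(x)\le1/2$, both densities are $1+O(\rho\Lambda(x))$ relative to the uniform law on the sphere. Subadditivity of the squared Hellinger distance and (9) yield $\int\gamma\mathsf H^2\le Ch^2$.

Since $D'$ is generated from the view alone, the Cauchy–Schwarz inequality gives
$$\big|\bar{\mathbb E}[D'\mid x]-\bar{\mathbb E}[D'\mid-x]\big|\le\mathsf H(x)\big(2\bar{\mathbb E}[|D'|^2\mid x]+2\bar{\mathbb E}[|D'|^2\mid-x]\big)^{1/2}.$$
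By symmetry and Cauchy–Schwarz again,
$$2|\bar{\mathbb E}\langle X,D'\rangle|=\Big|\int\gamma(x)\big\langle x,\bar{\mathbb E}[D'\mid x]-\bar{\mathbb E}[D'\mid-x]\big\rangle dx\Big|\le Ch\,(\bar{\mathbb E}|D'|^2)^{1/2}.$$
With (10), this gives $\bar{\mathbb E}|D'|^2\le Ch^2$. Together with $\bar{\mathbb P}(|D|>2)\le h^2$, it proves the claim about $D$. ∎

**Lemma 6.** *If $\mathcal E'\le h^2$, then $\mathcal E'\ge c(nh^d)^{-1/2}$.*

*Proof.* Let $H=A_1h$, where the constant $A_1\ge1$ is chosen at the end. No constant $C$ below depends on it, and $H\le1$ for large $n$. Put $\tau=(nH^d)^{-1/2}$. The definition of $h$ gives
$$k\tau^2\le1,\qquad\tau^{-2}\ge n^{4/(d+4)}.\tag{11}$$

Tile $\mathbb R^d$ by cubes of side $H$, and let $\Delta(x)$ be the cube containing $x$. Let $\mathcal S$ be the event that the closure of $B(X,\rho)$ is not contained in $\Delta(X)$. Let $\mathcal B=\mathcal S\cup\{X+D\notin\Delta(X)\}$. By Lemma 5 and averaging over shifts of the tiling, we can fix a tiling with
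$$\bar{\mathbb P}(\mathcal B)+\sqrt q\,\bar{\mathbb P}(\mathcal S)\le C/A_1.\tag{12}$$

For a Borel set $\Delta$, define
$$\Xi_\Delta=(1+\mathrm i\tau)^{\Pi(\Delta)}e^{-\mathrm i\tau\lambda\gamma(\Delta)},\qquad\text{so that }\mathbb E_\lambda\Xi_\Delta=1.$$
Let $\Xi^+_\Delta$ be the same quantity with $\Pi+\delta_X$ in place of $\Pi$. Summing over the cubes and using (F2), set
$$I(\lambda):=\sum_\Delta\mathbb E_\lambda\Big[\Big(\frac{\mu(\Delta)}\lambda-\gamma(\Delta)\Big)\operatorname{Im}\Xi_\Delta\Big]=\operatorname{Im}\mathbb E_\lambda\Xi^+_{\Delta(X+D)}.\tag{13}$$
Fix a smooth probability density $\omega$ supported in $(n/4,n/2)$, with $\omega+|(\lambda\omega)'|\le C/n$. We bound $\int\omega I$ from above using the first expression in (13), and from below using the second.

*Upper bound.* We have $|\Xi_\Delta|^2\le e^{\tau^2\Pi(\Delta)}$ and $\lambda\gamma(\Delta)\le\tau^{-2}\sup\gamma$. With $a=1+7\sup\gamma$,
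$$\mathbb E_\lambda\big[|\Xi_\Delta|^21_{\{|\Xi_\Delta|^2>e^a\}}\big]\le\mathbb E_\lambda e^{2\Pi(\Delta)-a\tau^{-2}}\le e^{-\tau^{-2}}.$$
At most $Cn$ cubes meet the unit ball, and $\Xi_\Delta=1$ for all the others. Moreover, $\|\mu/\lambda-\gamma\|\le1+\Pi(\mathbb R^d)/\lambda$ has a bounded second moment. Split according to whether $\max_\Delta|\Xi_\Delta|^2\le e^a$. Cauchy–Schwarz and (11) give
$$\int\omega I\le C\mathcal E'+C/n.\tag{14}$$

*Conditioning on what the seed sees.* Let $\mathcal O$ consist of $X$, the view, $D$, and the $(k+1)$-th neighbor if $\rho<r$. Let $\nu=N+1_{\{\rho<r\}}\le k+1$ be the number of points of $\Pi$ in the closed ball. Define
$$p(\zeta)=\zeta^\nu e^{-\zeta u},\qquad\zeta\in\mathbb C.$$

Under $\mathbb P_\lambda$, the law of $\mathcal O$ is $p(\lambda)\,d\mathfrak m$ for a measure $\mathfrak m$ free of $\lambda$. Indeed, given $(X,r)$, the outcome $\{\rho=r,N=j\}$ has probability $(\lambda u)^je^{-\lambda u}/j!$. On $\{\rho<r\}$, the variable $u$ has density $\lambda^{k+1}u^ke^{-\lambda u}/k!$. The remaining conditional laws do not involve $\lambda$. Under $\bar{\mathbb P}$, the law of $\mathcal O$ is therefore $\bar p\,d\mathfrak m$, where $\bar p$ is the average of $p$ on $[n/4,n/2]$.

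Let $o\le q+1$ be the number of points of $\Pi$ revealed by $\mathcal O$. Among these points and the seed, let $o_\Delta$ count those in $\Delta$. Put $\sigma_\Delta=\gamma(B(X,\rho)\cap\Delta)/u$. By (F3), the $\nu-o$ hidden points of the ball fall in $\Delta$ independently with probability $\sigma_\Delta$, and the exterior is Poisson. Thus, for $\Delta=\Delta(X+D)$ or $\Delta=\mathbb R^d$,
$$\mathbb E_\lambda[\Xi^+_\Delta\mid\mathcal O]=\Upsilon_\Delta\frac{p(\lambda(1+\mathrm i\tau\sigma_\Delta))}{p(\lambda)},\qquad\Upsilon_\Delta=\frac{(1+\mathrm i\tau)^{o_\Delta}}{(1+\mathrm i\tau\sigma_\Delta)^o}.\tag{15}$$
Off $\mathcal B$, the two choices of $\Delta$ give the same value. Since $\mathbb E_\lambda\Xi^+_{\mathbb R^d}=1+\mathrm i\tau$, we obtain
$$I(\lambda)-\tau=\operatorname{Im}\int_{\mathcal B}\mathbb E_\lambda\big[\Xi^+_{\Delta(X+D)}-\Xi^+_{\mathbb R^d}\mid\mathcal O\big]\,p(\lambda)\,d\mathfrak m.\tag{16}$$

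*Averaging over the intensity.* For $0\le\theta\le\tau$, (11) gives
$$|p(\lambda(1+\mathrm i\theta))|=(1+\theta^2)^{\nu/2}p(\lambda)\le Cp(\lambda).$$
Furthermore,
$$\partial_\theta\,p(\lambda(1+\mathrm i\theta))=\frac{\mathrm i\lambda}{1+\mathrm i\theta}\,\partial_\lambda\,p(\lambda(1+\mathrm i\theta)).$$
Integrating by parts in $\lambda$, the $\theta$-derivative of $\int\omega(\lambda)p(\lambda(1+\mathrm i\theta))\,d\lambda$ has modulus at most $C\bar p$. We also have $|\Upsilon_\Delta|\le C$ by (11). So (15) implies
$$\Big|\int\omega(\lambda)p(\lambda)\big(\mathbb E_\lambda[\Xi_\Delta^+\mid\mathcal O]-1\big)\,d\lambda\Big|\le C\big(\tau+|\Upsilon_\Delta-1|\big)\,\bar p.\tag{17}$$

If $\Delta=\mathbb R^d$, or if $\mathcal S$ fails, then $\Upsilon_\Delta\in\{1,1+\mathrm i\tau\}$. In the remaining case, expanding the logarithm of $\Upsilon_\Delta$ gives
$$|\Upsilon_\Delta-1|\le C\big(\tau|o_\Delta-\sigma_\Delta o|+\tau^2q\big)\le C\tau(\Gamma+\sqrt q),$$
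where, summing over all cubes,
$$\Gamma^2=\sum_{\Delta'}\big(\#\{j:\overline X_j\in\Delta'\}-\sigma_{\Delta'}\min(q,N)\big)^2.$$
Given $(X,r,\rho,N)$, these counts are multinomial, so $\Gamma^2$ has conditional mean at most $q$. The event $\mathcal S$ depends only on $(X,\rho)$. Combining (16), (17) and (12),
$$\Big|\int\omega I-\tau\Big|\le C\tau\big[\bar{\mathbb P}(\mathcal B)+\sqrt q\,\bar{\mathbb P}(\mathcal S)\big]\le C\tau/A_1.$$
Choose $A_1$ so that the right-hand side is at most $\tau/2$. Then (14) gives $\tau/2\le C\mathcal E'+C/n$. Since $\tau\ge n^{-1/2}$, the lemma follows. ∎

*End of the proof of Theorem 2.* In all cases $\mathcal E'\ge c(nh^d)^{-1/2}$. By Lemma 4,
$$\mathcal E\ge c(nh^d)^{-1/2}-n^{-1/2}.$$
The last term is negligible because $h\le n^{-1/(2\beta+d)}$. For $d\ge3$, we have $(nh^d)^{-1/2}=\varepsilon(k,q)$. For $d\le2$ and fixed $k$, both quantities equal $n^{-2/(d+4)}$ once $n$ is large. ∎

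## D Proof of Corollaries 3 and 4

We use the coupling idea of Xia and Klusowski (2026). Given the data, couple each $X_{1i}^*$ maximally with a point $X_i'\sim\mathbb P_1$, independently over $i$. The $X_i'$ are then an i.i.d. sample independent of the data. The fraction $\hat\delta$ of pairs that differ has mean at most $\bar\varepsilon$.

*Corollary 3(i).* Replacing $X_{1i}^*$ by $X_i'$ changes the balanced empirical risk by at most $\hat\delta/2$, uniformly over $\mathcal G$. Call the resulting empirical risk $\hat R'$. For each fixed $g\in\mathcal G$,
$$R_{1/2}(\hat g^*_{\mathcal G})-R_{1/2}(g)\le\sup_{\mathcal G}(R_{1/2}-\hat R')+\big(\hat R'(g)-R_{1/2}(g)\big)+\hat\delta.$$
The middle term is centered. By symmetrization, the first has mean at most $2\mathcal R_{n_0}(\mathcal F)$.

*Corollary 3(ii).* For any rule $\hat g=1_{\{\hat f_1>\hat f_0\}}$, Theorem 5 of Ahmad et al. (2025) and its proof give
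$$R_{1/2}(\hat g)-R_{1/2}(g_{\rm B})=\frac12\int_{\{\hat g\ne g_{\rm B}\}}|f_1-f_0|\le\frac12\sum_{y=0}^1\int|\hat f_y-f_y|.\tag{18}$$
The replacement changes $\hat f_{1s}^*$ by at most $2\hat\delta$ in $L^1$. What remains is the error of two ordinary kernel estimates based on $n_0$ points. Its mean is at most $Cn_0^{-2/(d+4)}$, by the case $S=0$ in Appendix B.

*Corollary 4.* The upper bound follows from (18). For the lower bound, let $\delta$ be the supremum in the statement. Take $f_1\in\mathcal P_0$ and $t\in(0,1)$. Set
$$f_0=(1-t)f_1+t\gamma(\cdot-x_0),$$
with $x_0$ far from the support of $f_1$. Then $f_0\in\mathcal P$, and the identity in (18) gives
$$\delta\ge\frac t2\,\mathbb E\,\mathbb P_1\big(f^*\le(1-t)f_1\big).$$
The law of $f^*$ does not depend on $t$. Therefore
$$\mathbb E\,\mathrm{TV}(P^*,\mathbb P_1)=\mathbb E\int(f_1-f^*)_+=\int_0^1\mathbb E\,\mathbb P_1\big(f^*\le(1-t)f_1\big)\,dt\le\frac1{n_1}+2\delta\log n_1.$$
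Take the supremum over $f_1\in\mathcal P_0$ and use the bound $\mathcal E\ge c\,\varepsilon(k,q)$ from Appendix C. ∎
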